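# A Short Proof for Cross-Validated SNP Density Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Coppejans and Gallant (2002). Suppose that the true density is bounded by one, that the SNP estimates are truncated at one, and that the best attainable integrated squared error (ISE) exceeds $1/n$ by a power of $n$. The theorem states that hold-out-sample cross-validation, with a fixed number of groups and $O(n^{1/2})$ candidate truncation points, recovers the average ISE curve of the hold-out fits up to an additive constant. The relative error tends to zero uniformly and almost surely, so the selected truncation point is asymptotically optimal for that curve. The proof is a single expectation bound and invokes no concentration inequality. The same device proves their Hellinger rate without empirical process theory. Under their tail condition, and with location and scale fixed as in their analysis, it also improves that rate.

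**Keywords:** Cross-validation, seminonparametric, SNP, Hermite polynomials, Hellinger distance, convergence rates.

**JEL Classification:** C14.

## 1 Introduction and Summary

The SNP estimator of Gallant and Nychka (1987) fits a density by maximum likelihood, using a squared polynomial times a normal density. The degree $K$ of the polynomial, called the truncation point, must be chosen from the data. Coppejans and Gallant (2002), hereafter CG, proposed reading it off a cross-validated estimate of the ISE curve.

Their main result comes in two parts. Their Theorem 1 says that the estimated curve is uniformly accurate, and their Theorem 2 says that its minimizer is asymptotically optimal. Both require bounded densities and exclude the parametric rate. They are preceded by a Hellinger rate, Proposition 1, which requires a tail condition. We prove all three here under the same or weaker hypotheses and keep their numbers.

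The usual proof of a hold-out theorem applies Bernstein's inequality to each candidate and then takes a union bound. This is the route of CG, of van der Vaart, Dudoit, and van der Laan (2006), and of Blanchard and Massart (2006), whose version is the shortest we know. For squared error in density estimation see also Wegkamp (1999) and Rubin and van der Laan (2006). For projection estimators, Celisse (2014) and Arlot and Lerasle (2016) treat the harder comparison with the best full-sample fit.

Less is needed. If $h$ is the error of an estimate of a density $f_o\le 1$, and $|th|\le1$, then
$$\int e^{th}f_o\,dx\le 1+t\int hf_o\,dx+t^2\,\mathrm{ISE}.$$
The quadratic term is the ISE itself, which is the quantity against which the theorem measures errors. So the single value $|t|=1/\log n$ serves for every group and every $K$, and no tail bound has to be derived or optimized. The result is an inequality that holds along almost every sample path, and the lower bound on the ISE is used only in the last line. This removes the conditioning on asymptotic events in CG, their union over rational exponents, and their group-by-group ratio bound.

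The ingredients of this proof are classical, and its merit lies in what it omits. The display above is the first step in a standard proof of Bernstein's inequality. Working directly with an exponential moment is familiar from Barron and Cover (1991), Zhang (2006), Juditsky, Rigollet, and Tsybakov (2008), and van Erven et al. (2015). The passage from Theorem 1 to Theorem 2 is the usual comparison of two minimizers, as in Stone (1984).

Rates for the SNP estimator go back to Fenton and Gallant (1996). CG obtain theirs from the bracketing integral theorem of Wong and Shen (1995); see Kaji (2026) for a recent theorem of that type. We use one finite family of upper brackets instead, as in Zhang (2006), together with the chi-squared approximation bound of CG.

One further observation improves the rate. On the interval where the data lie, a normalized polynomial of degree $K$ is very nearly a polynomial of degree $O(\sqrt K\log n)$. Under the tail condition of CG, with $k\ge1$ square integrable derivatives and with location and scale fixed, this raises the exponent of the Hellinger rate from $k/(2k+2)$ to $k/(2k+1)$, up to logarithms. Taylor expansion on a slowly growing interval was used for normal mixtures by Ghosal and van der Vaart (2001). An effective dimension of $\sqrt K$ is known for linear Hermite estimators (Belomestny, Comte, and Genon-Catalot, 2019). We have not seen it established for the SNP estimator.

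The paper proceeds as follows. Section 2 defines the estimator and states the one probabilistic lemma that we need. Section 3 gives two facts about Hermite expansions, and Section 4 derives the Hellinger rate. Section 5 proves the main theorem; it depends on Section 2 only and may be read next. Section 6 records extensions, and Section 7 closes.

## 2 The Estimator and the Criterion

Let $x_1,x_2,\dots$ be independent with density $f_o$. Let $\phi$ be the standard normal density, put $\|g\|^2=\int g^2\phi\,dx$, and fix $\epsilon_o\in(0,1)$. The SNP class is
$$\mathcal F_K=\left\{(g^2+\epsilon_o)\phi:\ g\text{ a polynomial of degree at most }K,\ \|g\|^2=1-\epsilon_o\right\}.$$
This is the class of CG, with their polynomial multiplied by $(2\pi)^{1/4}$. The SNP estimate maximizes the likelihood over $\mathcal F_K$ and, except in Section 4, over location and scale. Estimates are taken to be jointly measurable in the data and in $x$.

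Fix $J\ge2$ and put $m=\lfloor n/J\rfloor$. Divide $x_1,\dots,x_n$, without reference to their values, into groups $\mathcal X_1,\dots,\mathcal X_J$ of sizes $m_j\in\{m,m+1\}$. Let $\hat f_{j,K}$ be the estimate computed without $\mathcal X_j$. The hold-out-sample criterion is
$$\mathrm{CVH}(K)=\frac1J\sum_{j=1}^J\left[\int\hat f_{j,K}^2\,dx-\frac2m\sum_{x_i\in\mathcal X_j}\hat f_{j,K}(x_i)\right].$$
Let $\hat K_n$ minimize it over $\mathcal K_n=\{1,\dots,\lfloor C^*n^{1/2}\rfloor\}$, where $C^*>0$ is a constant.

Throughout, *eventually* means that, with probability one, the statement holds for all sufficiently large $n$.

**LEMMA 1** For each $n$, let $W_{n,1},\dots,W_{n,N_n}$ be nonnegative random variables with expectation at most one, where $N_n$ is nonrandom. Then eventually $\max_\ell W_{n,\ell}\le n^2N_n$.

**Proof** The series $\sum_n (n^2N_n)^{-1}\sum_\ell W_{n,\ell}$ has finite expectation, so its terms tend to zero almost surely. □

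## 3 Hermite Expansions

This section and the next concern the Hellinger rate only. The Hermite polynomials defined by $H_i\phi=(-1)^i\phi^{(i)}/\sqrt{i!}$ form an orthonormal basis of $L_2(\phi)$ (Sansone, 1991). Write $\theta_i=\int gH_i\phi\,dx$ for the coefficients of $g$. The first lemma is standard, and its tail bound is Lemma 2 of CG.

**LEMMA 2** If $g$ is $k$ times differentiable and $g,g',\dots,g^{(k)}\in L_2(\phi)$, then
$$\|g^{(k)}\|^2=\sum_{i\ge k}i(i-1)\cdots(i-k+1)\,\theta_i^2 .$$
Consequently $\sum_{i\ge K}\theta_i^2=o(K^{-k})$. If $g$ is a polynomial of degree at most $K$, then $\|g^{(k)}\|\le K^{k/2}\|g\|$.

**Proof** For $k\ge1$, the function $gH_i\phi$ has derivative $g'H_i\phi-\sqrt{i+1}\,gH_{i+1}\phi$. Both are integrable, so the derivative integrates to zero. Hence the $i$th coefficient of $g'$ is $\sqrt{i+1}\,\theta_{i+1}$. Iterate and apply Parseval's identity. The two consequences follow because the weight on $\theta_i^2$ is at least $(K/2)^k$ when $i\ge K\ge2k$, and at most $K^k$ when $i\le K$. □

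The second lemma counts polynomials on the interval
$$I_n=[-T,T],\qquad T=4\sqrt{\log n}.$$

**LEMMA 3** Let $n\ge3$ and $1\le K\le n$. There is a set $\mathcal G$ of $N$ polynomials such that every polynomial $g$ of degree at most $K$ with $\|g\|\le1$ is within $1/n$ of a member of $\mathcal G$, uniformly on $I_n$. Its size satisfies $\log N\le C\sqrt K\log^2n$ for an absolute constant $C$.

**Proof** On $I_n$ we have $\phi\ge n^{-9}$. By Lemma 2, for every $r\ge0$,
$$\int_{I_n}|g^{(r)}|\,dx\le n^9\|g^{(r)}\|\le n^9K^{r/2}.$$
In particular, $\sup_{I_n}|g|\le\int_{I_n}(|g|+|g'|)\,dx\le n^{10}$.

Let $p$ be the Taylor polynomial of $g$ at zero of degree $M=\lceil30\sqrt K\log n\rceil$, and note that $M\ge e^2T\sqrt K$. The integral form of the remainder and $M!\ge(M/e)^M$ give
$$\sup_{I_n}|g-p|\le\frac{T^M}{M!}\int_{I_n}|g^{(M+1)}|\,dx\le n^{10}\left(\frac{eT\sqrt K}{M}\right)^M\le n^{10}e^{-M}\le\frac1{2n}.$$

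Thus $p$ lies in the ball of radius $R=2n^{10}$, for the supremum norm on $I_n$, in a space of dimension $M+1$. Let $\mathcal G$ be a maximal subset of this ball whose points are more than $\rho=1/(2n)$ apart. By maximality, $p$ is within $\rho$ of a member of $\mathcal G$. The balls of radius $\rho/2$ about the members are disjoint and lie in the ball of radius $R+\rho/2$. Comparing volumes gives $N\le(1+8n^{11})^{M+1}$. □

## 4 A Hellinger Rate

As in Section 4 of CG, location and scale are fixed here, so $\hat f_n$ maximizes $\prod_{i\le n}f(x_i)$ over $\mathcal F_{K_n}$. Hellinger distance is defined by $d^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2dx$. We need only the following part of their Assumption 1.

**ASSUMPTION 1** The true density is $f_o=(g_o^2+\epsilon_o)\phi$, where $g_o=\sum_i\theta_{oi}H_i$. There is an $A<\infty$ such that, for all large $K$, the partial sum $g_K=\sum_{i\le K}\theta_{oi}H_i$ satisfies
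$$g_o^2(x)+g_K^2(x)\le A\,[g_K^2(x)+\epsilon_o]\qquad\text{for all }x.$$

Write $b_K=\|g_o-g_K\|^2=\sum_{i>K}\theta_{oi}^2$.

**PROPOSITION 1** Impose Assumption 1, and let $K_n\le n$ be a nonrandom sequence tending to infinity. Then, almost surely,
$$d^2(\hat f_n,f_o)=O\!\left(b_{K_n}+\frac{\sqrt{K_n}\,\log^2n}{n}\right).\tag{1}$$
If also $g_o$ is $k$ times differentiable with $g_o,\dots,g_o^{(k)}\in L_2(\phi)$, then the following hold almost surely.

(a) For $0\le\delta<1$ and $K_n=\lfloor n^{(1-\delta)/(k+1)}\rfloor$,
$$d(\hat f_n,f_o)=o\big(n^{-k(1-\delta)/(2k+2)}\big).$$

(b) For $k\ge1$ and $K_n=\lfloor(n/\log^2n)^{2/(2k+1)}\rfloor$,
$$d(\hat f_n,f_o)=O\big((n^{-1}\log^2n)^{k/(2k+1)}\big).$$

Part (a) contains the rate of CG. It covers $\delta=0$ without the additional smoothness that they require for that case.

**Proof** Write $K=K_n$, $\hat f_n=(\hat g^2+\epsilon_o)\phi$, $d=d(\hat f_n,f_o)$, and $L_n=\prod_{i\le n}\hat f_n(x_i)/f_o(x_i)$. We apply Lemma 1 three times.

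We first locate the data. Assumption 1, used at one fixed degree, bounds $f_o$ by a polynomial times $\phi$. Hence $c=\int e^{x^2/4}f_o\,dx$ is finite. By Lemma 1, eventually $\max_{i\le n}e^{x_i^2/4}\le cn^3\le n^4$, which means that $x_1,\dots,x_n\in I_n$.

Next we bound $L_n$ from below. The function $f_K=(g_K^2+\epsilon_o)\phi$ integrates to $1-b_K$. For large $K$, therefore,
$$\int\frac{f_o^2}{f_K}\,dx=1+b_K+\int\frac{(g_o+g_K)^2}{g_K^2+\epsilon_o}\,(g_o-g_K)^2\phi\,dx\le1+(2A+1)b_K .$$
For large $K$ we also have $0<\|g_K\|^2\le1-\epsilon_o$. Scaling $g_K$ upward then gives a member of $\mathcal F_K$ that is everywhere at least $f_K$. By the definition of $\hat f_n$ and Lemma 1, eventually
$$L_n^{-1}\le\prod_{i\le n}\frac{f_o(x_i)}{f_K(x_i)}\le n^2\exp[(2A+1)nb_K].\tag{2}$$

Last we bound $L_n$ from above. For $q$ in the set $\mathcal G$ of Lemma 3, put
$$u_q=\left(\sqrt{q^2+\epsilon_o}+\frac1n\right)\sqrt{\phi/f_o}\ \text{ on }I_n,\qquad u_q=0\ \text{ elsewhere}.$$
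By Lemma 1, eventually $\prod_{i\le n}u_q(x_i)\le n^2N\left(\int u_qf_o\,dx\right)^n$ for every $q\in\mathcal G$. Choose $q$ within $1/n$ of $\hat g$ on $I_n$. The map $y\mapsto\sqrt{y^2+\epsilon_o}$ has Lipschitz constant one, so on $I_n$
$$\sqrt{\hat f_n/f_o}\le u_q\le\sqrt{\hat f_n/f_o}+\frac2n\sqrt{\phi/f_o}.$$
The right inequality gives $\int u_qf_o\,dx\le1-d^2/2+2/n$. Because the data lie in $I_n$, the left inequality now gives, eventually,
$$L_n^{1/2}\le n^2N\exp(2-nd^2/2).\tag{3}$$

Together, (2) and (3) yield
$$nd^2\le(2A+1)nb_K+2\log N+6\log n+4,$$
which proves (1). Under the smoothness condition, $b_K=o(K^{-k})$ by Lemma 2. In case (a), the second term of (1) is at most $K^{-k}n^{-1/(2k+2)}\log^2n$, which is also $o(K^{-k})$. In case (b), both terms are $O\big((n^{-1}\log^2n)^{2k/(2k+1)}\big)$. □

## 5 Cross-Validation

We adopt the conventions of Section 5 of CG. They use their Assumption 1 to scale the data so that $f_o\le1$, and they replace each $\hat f_{j,K}$ by $\min\{\hat f_{j,K},1\}$, in CVH as elsewhere. We use nothing else from that assumption, and nothing from Sections 3 and 4.

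Suppressing the index $n$, define
$$Q_j(K)=\int(\hat f_{j,K}-f_o)^2dx,\qquad S_j(K)=Q_j(K)+2\int f_o^2\,dx,$$
$$\hat S_j(K)=\int\hat f_{j,K}^2\,dx+\int f_o^2\,dx+\frac2m\sum_{x_i\in\mathcal X_j}\left[f_o(x_i)-\hat f_{j,K}(x_i)\right].$$
Let $Q$, $S$, and $\hat S$ denote their sums over $j$. Up to terms that do not involve $K$, $S$ is the ISE curve $Q$, and $\hat S$ is $J\cdot\mathrm{CVH}$. In particular, $\hat K_n$ minimizes $\hat S$. Let $K_n^*$ minimize $Q$ over $\mathcal K_n$.

The following restates Assumption 2 of CG.

**ASSUMPTION 2** For each $j$, with probability one there is a $\zeta>0$, which may depend on the sample path, such that $\liminf_{n}n^{1-\zeta}Q_j(K_n^*)>0$.

**THEOREM 1** Let $f_o\le1$, let the estimates be truncated at one, and impose Assumption 2. Then
$$\Delta_n=\max_{K\in\mathcal K_n}\frac{|\hat S(K)-S(K)|}{Q(K)}\longrightarrow0\qquad\text{almost surely.}$$

**Proof** For given $j$ and $K$, put
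$$h=f_o-\hat f_{j,K},\qquad\mu=\int hf_o\,dx,\qquad Z=\sum_{x_i\in\mathcal X_j}[h(x_i)-\mu].$$
Then $|h|\le1$ and $\int h^2f_o\,dx\le Q_j(K)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have for $|t|\le1$
$$\int e^{th}f_o\,dx\le1+t\mu+t^2Q_j(K)\le e^{t\mu+t^2Q_j(K)}.$$
Given the other groups, $h$ is fixed and the $m_j$ points of $\mathcal X_j$ are independent draws from $f_o$. Hence
$$\mathcal E\exp\left[tZ-t^2m_jQ_j(K)\right]\le1,\tag{4}$$
where $\mathcal E$ denotes expectation.

Apply Lemma 1 to these variables for all $j$, all $K\in\mathcal K_n$, and $t=\pm1/\log n$. For large $n$ there are at most $n$ of them, so eventually all are at most $n^3$. That is,
$$|Z|\le\frac{m_jQ_j(K)}{\log n}+3\log^2n\qquad\text{for all }j\text{ and }K.$$
Now $\hat S_j(K)-S_j(K)=(2/m)[Z+(m_j-m)\mu]$, where $|(m_j-m)\mu|\le1$ and $m_j\le2m$. Summing over $j$, we obtain eventually
$$|\hat S(K)-S(K)|\le\frac{4Q(K)}{\log n}+\frac{8J\log^2n}{m}\qquad\text{for all }K\in\mathcal K_n.\tag{5}$$
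Divide by $Q(K)$ and use $Q(K)\ge Q(K_n^*)\ge Q_1(K_n^*)$. The result tends to zero uniformly, because $mQ_1(K_n^*)/\log^2n\to\infty$ by Assumption 2. □

**THEOREM 2** Under the conditions of Theorem 1,
$$\frac{Q(\hat K_n)}{Q(K_n^*)}\longrightarrow1\qquad\text{almost surely.}$$

**Proof** Since $\hat S(\hat K_n)\le\hat S(K_n^*)$,
$$0\le Q(\hat K_n)-Q(K_n^*)=S(\hat K_n)-S(K_n^*)\le\Delta_n\left[Q(\hat K_n)+Q(K_n^*)\right].$$
Once $\Delta_n<1$, the ratio therefore lies between $1$ and $(1+\Delta_n)/(1-\Delta_n)$. □

## 6 Extensions

Section 5 makes no use of the form of the SNP estimator or of the dimension of the data. With $f_o\le1$ and Assumption 2, both theorems hold for iid observations in any dimension and for any square integrable estimates that take values in $[0,1]$ and are computed without the held-out group. Inequality (5) does not require Assumption 2, so it also applies in the parametric case.

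Assumption 2 can be weakened and the search enlarged. Keep the bounds on $f_o$ and on the estimates. Suppose that $\mathcal K_n$ is a nonrandom set with at most $n^a$ members, for a fixed $a$, and that $nQ(K_n^*)/\log n\to\infty$ almost surely. For fixed $t\in(0,1]$, Lemma 1 applied to (4) at $\pm t$ gives, eventually,
$$|Z|\le t\,m_jQ_j(K)+\frac{(a+3)\log n}{t}\qquad\text{for all }j\text{ and }K.$$
Summing and dividing as before gives $\limsup_n\Delta_n\le4t$ almost surely. Taking $t=1,\tfrac12,\tfrac13,\dots$ proves Theorem 1 under these conditions, and Theorem 2 follows.

## 7 Conclusion

The cross-validation theorem of Coppejans and Gallant follows from the inequality $e^y\le1+y+y^2$ on $[-1,1]$ and the fact that a nonnegative series with finite expectation converges. The second fact, together with a count of polynomials on the range of the data, gives their Hellinger rate under their tail condition, and a faster rate at a larger truncation point.
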